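# Optimistic Predictive Control of Unknown Stochastic Networks: Square-Root Regret Without a Stabilizing Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning to control, along one trajectory, a stochastic system with a countably infinite state space and unbounded costs, such as a queueing network with $d$ unknown arrival, service and routing probabilities. General regret guarantees for such systems have required either a known stabilizing policy or stability of every policy that the learner might try. We remove both requirements and assume only that the true system can be emptied, with high probability, in time linear in the size of its state. We propose an optimistic predictive control algorithm that knows neither an emptying policy nor the constant in this assumption. Its average cost is asymptotically optimal, and its regret against every policy with light-tailed cost fluctuations is $\tilde{\mathcal O}(\sqrt{dT})+e^{\mathcal O(d)}$. Both terms are necessary. For every subcritical multiclass queueing network, the regret against the optimal scheduling policy is $\tilde{\mathcal O}(\sqrt T)$. Finally, the linear emptying time is a sharp threshold: with any larger power, one unknown probability can make stabilization impossible.

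## I. Introduction

Communication networks, data centers and production lines are commonly modeled as controlled Markov chains whose state is a vector of queue lengths. With known parameters, their stabilization and optimal control are well understood [2], [3]. A poor policy can make the queues diverge even when there is enough capacity to serve all arrivals.

This makes online learning difficult. The learner must try policies that may be destabilizing, it cannot reset the system, and the cost of a mistake grows with the state in which it is made. Existing general results exclude the difficulty by assumption. This leaves the following question: *can a learner achieve square-root regret when all that is known about stability is that some policy stabilizes the true system?*

We answer it with an idea of Muthirayan, Yuan, Kalathil and Khargonekar [1]. For an open-loop stable linear system without disturbances, their Model Predictive Control (MPC) algorithm minimizes jointly over the inputs and a confidence set of models. The planned value then inherits any bound that holds for the true system, so no stability assumption is needed for the estimated models. We apply this joint minimization to the *probability that a plan fails*. The inherited bound is so small that it survives a change of measure from the optimistic model to the true one. Consequently, a plan is unlikely to fail unless it collects substantially new data, and this can happen only a few times.

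**Related work:** The closest result is by Adler and Subramanian [4], who prove $\tilde{\mathcal O}(\sqrt T)$ Bayesian regret on countable state spaces. They assume that the policy computed for each parameter stabilizes the system under every parameter, uniformly, and leave non-stabilizing policies to future work. Shah, Xie and Xu [5] assume only that a Lyapunov function exists, but they use a simulator and prove stability rather than optimality. The methods of [6], [7] are given a stabilizing policy, and [8] assumes a Lyapunov condition across its policy class. Ryabko and Hutter [9] obtain asymptotic optimality for countable model classes from recovery and concentration conditions similar in spirit to ours.

Optimism in adaptive control goes back to Kumar and Becker [10]. We use extended dynamic programming and replan when the data have grown, as in the finite-state algorithm of [11]. A change of measure between model and system is also used for episodic control in [12]. An exponential start-up cost is known for unknown linear systems [13], and critical growth rates are known in nonlinear adaptive control [14].

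**Queueing:** Learning versions of MaxWeight stabilize networks with unknown rates [15], [16], but do not aim at the optimal average cost. Regret bounds against an optimal policy are available for special structures, such as the $c\mu$ rule [17] and birth-and-death processes [18].

**Main Contributions:** We answer the question for systems driven by finitely many unknown distributions.

- One algorithm, with no tuning constants, has frequentist regret $\tilde{\mathcal O}(\sqrt{dT})+e^{\mathcal O(d)}$ (Theorem 1).
- It always attains the optimal average cost. On subcritical multiclass networks it does so with $\tilde{\mathcal O}(\sqrt T)$ regret (Theorem 2).
- Both terms of the bound are necessary (Theorem 3), and the stability assumption cannot be relaxed to a superlinear power (Theorem 4).

To our knowledge, this is the first square-root regret bound for general multiclass networks that needs no simulator, no known stabilizing policy and no stability assumption on other models.

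### A. Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and square roots of probability vectors are taken entrywise. Policies may be randomized and history dependent. The constant $C$ may change between occurrences.

## II. Problem Formulation and Preliminaries

### A. Problem Statement

The state space $\mathcal X$ is countable and contains an empty state $o$. Each state has a finite nonempty action set. There are $K$ random *sources*, each with $S\ge2$ outcomes, and we put $d=KS$. Source $k$ has an unknown law $\theta^\star_k$ on $[S]$, whose support is also unknown.

Action $u$ in state $x$ activates a set $\mathcal K(x,u)\subseteq[K]$ of sources. Each active source produces a fresh independent outcome, which is observed, and

$$x_{t+1}=F(x_t,u_t,\xi_t),\qquad \xi_t=(\xi_{t,k})_{k\in\mathcal K(x_t,u_t)},\qquad x_1=o. \tag{1}$$

The maps $F$ and $\mathcal K$ and the cost $c(x,u)$ are known.

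**Assumption 1 (System model).** There are a known size function $\sigma:\mathcal X\to\{1,2,\dots\}$ and a constant $L$ such that $\sigma(o)=1$ and, for all $x,u,\xi$,

$$|\sigma(F(x,u,\xi))-\sigma(x)|\le1,\qquad \sigma(x)\le c(x,u)\le L\sigma(x).$$

Write $c_t=c(x_t,u_t)$ and $J_T=\sum_{t\le T}c_t$. Every trajectory satisfies $\sigma(x_t)\le t$ and $J_T\le LT^2$. The optimal average cost with known parameters is

$$\rho^\star=\liminf_{T\to\infty}\frac1T\min_\pi\mathbb E^\pi J_T .$$

The regret against a cost rate $\rho$ is $R_T(\rho)=J_T-\rho T$.

We call $\rho$ a *benchmark*, with constants $\gamma\ge\nu\ge2$, if $1\le\rho\le\gamma$ and some policy of the true system has the following property. For every $n\ge3$ and $b\ge\log n$, with probability at least $1-e^{-b}$,

$$\sum_{t\in I}c_t\le\rho|I|+\gamma b^\nu\sqrt{|I|}\quad\text{for all intervals } I\subseteq[n]. \tag{2}$$

The learner is told nothing about the benchmark.

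### B. Stability: Preliminaries

Let $\tau$ be the number of steps needed to reach $o$.

**Assumption 2 (Stability of the true system).** There is an integer $\gamma\ge2$ such that, for every state $x$ and integer $s\ge\sigma(x)$, some policy started at $x$ satisfies

$$\mathbb P(\tau>\gamma s)\le\exp(-s^{1/\gamma}). \tag{3}$$

Both (2) and (3) remain true when $\gamma$ is increased, so we use one constant for both. No assumption is made about other parameters or other policies.

**Proposition 1.** *Under Assumptions 1 and 2, $\rho^\star$ is finite and equals the infimum of all benchmarks, taken over all constants.*

Our main example is a *multiclass network* with $N$ job classes and state $x\in\mathbb Z_+^N$. An action is a set of nonempty classes to serve, chosen from a family $\mathcal U$ that is closed under taking subsets. In each step, class $i$ receives an arrival with probability $\lambda_i$. One job of each served class $i$ moves to class $j$ with probability $P_i[j]$, or leaves with the remaining probability. The case $j=i$ represents unfinished service. The cost is $1+\sum_i a_ix[i]$, with $a_i\ge1$.

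This is a system of the form (1), with $K=2N$, $S=N+1$ and $\sigma(x)=1+\lceil\|x\|_1/N\rceil$. Its mean increment is

$$v(u)=\lambda+\sum_{i\in u}(P_i-e_i).$$

The network is *subcritical* if some convex combination of the vectors $v(u)$, $u\in\mathcal U$, has all coordinates negative. This expresses that the load is strictly below capacity.

**Proposition 2.** *Every subcritical multiclass network satisfies Assumption 2, and its $\rho^\star$ is a benchmark with $\nu=2$.*

## III. Algorithm and Regret Performance Guarantees

The algorithm alternates between a recovery phase, which empties the system, and a control phase, which keeps the running cost near the lowest plausible rate. Both phases use the same planner.

### A. Estimation

At time $t$, let $n_k$ be the number of earlier samples of source $k$, and let $\hat\theta_k$ be their empirical law. Put $\ell_t=20\log(dt)$. Let $\widehat\Theta_{t,k}$ be the set of laws $q$ on $[S]$ such that

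$$n_k\big\|\sqrt q-\sqrt{\hat\theta_k}\big\|^2\le S\ell_t,\qquad q(\xi)\ge e^{-\ell_t}\ \text{ for every }\xi\text{ already seen at source }k. \tag{4}$$

If $n_k=0$, this is the whole simplex. Each set is compact and nonempty. Write $\widehat\Theta_t=\prod_k\widehat\Theta_{t,k}$.

**Proposition 3.** *Under any policy, $\mathbb P(\theta^\star\notin\widehat\Theta_t)\le t^{-19}$.*

### B. Optimistic Planning

A *specification* consists of a finite horizon and a rule that decides, from the path so far, whether failure has occurred. A *plan* made at time $t$ assigns to each subsequent history an action, together with a law $q_k\in\widehat\Theta_{t,k}$ for each active source. These laws define a fictitious probability measure $\widetilde{\mathbb P}$ on paths.

The subroutine O-MPC returns a plan that minimizes $\widetilde{\mathbb P}(\text{failure})$. The minimum is attained by backward induction on a finite tree. Executing the plan means applying its actions to the true system.

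The planner may select the true laws at every history. Hence, as in [1], if $\theta^\star\in\widehat\Theta_t$, then

$$\widetilde{\mathbb P}(\text{failure})\le\mathbb P^\pi(\text{failure})\quad\text{for every policy }\pi\text{ of the true system.} \tag{5}$$

To pass from $\widetilde{\mathbb P}$ back to the true system, give each sample of source $k$ the *weight*

$$w_k=\frac{S}{\max\{S,n_k\}},$$

with $n_k$ frozen at time $t$. An outcome is *new* if its source did not produce it before time $t$. Suppose a plan has *level* $b$, meaning $\widetilde{\mathbb P}(\text{failure})\le e^{-b}$. Its failure is *unexplained* if the samples collected up to the failure contain no new outcome and have total weight at most $b/(40\ell_t^2)$.

**Proposition 4.** *Suppose $\theta^\star\in\widehat\Theta_t$, and a plan made at time $t$ has level $b\ge40\ell_t^2$. Conditionally on the past, its execution has an unexplained failure with probability at most $2e^{-\ell_t}$.*

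### C. Recovery and Control Phases

Define a size cap $H_t=\lceil t^{1/8}\rceil$ and a cost allowance $D_t=\sqrt{t/d}$.

**Algorithm 1.** The first planning time is $t=1$. At each planning time, compute $\widehat\Theta_t$ and proceed as follows.

1. **Recovery block, if $x_t\ne o$.**
   - Put $s=\max\{\sigma(x_t),H_t\}$. For an integer $m$, failure means not reaching $o$ within $ms$ steps.
   - Find the least integer $m\in[1,\ell_t]$ for which O-MPC returns a plan of level $s^{1/m}$.
   - Execute this plan until $o$ is reached or $ms$ steps have passed.
2. **Control episode, if $x_t=o$.**
   - For a rate $r$, define $z_0=0$ and $z_{i+1}=\max\{0,z_i+c_{t+i}-r\}$. Failure means that $z_i>D_t$ or $\sigma(x_{t+i})>H_t$ for some $i\le t$.
   - Find the least $r=r_t\in\{0,1/t,2/t,\dots,t\}$ for which O-MPC returns a plan of level $40\ell_t^2$.
   - Execute this plan until it fails, $t$ steps have passed, a new outcome appears, or the accumulated weight exceeds one.
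3. If the search finds no plan, take one arbitrary action.

The next planning time is the time at which execution stops. The algorithm does not use $T$, $\gamma$ or $\rho$.

### D. Regret Performance Guarantees

**Theorem 1 (Regret).** *Suppose Assumptions 1 and 2 hold, and let $\rho$ be a benchmark with constants $\gamma,\nu$. There is a constant $C$, depending only on $\gamma$ and $L$, such that for every $T\ge3$, Algorithm 1 satisfies*

$$R_T(\rho)\le C\sqrt{dT}\,(\log T)^{4\nu}+C^d$$

*with probability at least $1-T^{-2}$, and also in expectation.*

**Theorem 2 (Optimality).** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb EJ_T/T\to\rho^\star$, and $\limsup_TJ_T/T\le\rho^\star$ almost surely. On every subcritical multiclass network,*

$$R_T(\rho^\star)\le\mathcal O(\sqrt T\log^8T)$$

*almost surely and in expectation, with a constant depending on the network.*

**Theorem 3 (Both terms are necessary).** *There are absolute constants $\gamma,L,c_0>0$ such that, for each $K\ge2$ and $S=2$, there are two systems satisfying Assumption 1 with the following properties.*

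1. *In the first, for every algorithm and $T>K$, some parameter gives $\mathbb ER_T(\rho^\star)\ge c_0\sqrt{dT}-1$.*
2. *In the second, for every algorithm and $T\ge2^K$, some parameter gives $\mathbb ER_T(\rho^\star)\ge2^{d/2}/16$.*

*These parameters satisfy Assumption 2, and $\rho^\star$ is a benchmark with constants $\gamma$ and $\nu=2$.*

**Theorem 4 (Linear emptying time is sharp).** *For every $\varepsilon>0$, there is a system satisfying Assumption 1, with one binary source, such that:*

1. *For all parameters, Assumption 2 holds with $\gamma s^{1+\varepsilon}$ in place of $\gamma s$, and $\rho^\star\le\gamma$, with a common $\gamma$.*
2. *For every algorithm, there is a parameter under which, with probability at least $1/2$, $\sigma(x_t)=t$ for all $t$.*

*Remark 1.* The model classes of [4] need not have finitely many sources. Some structural restriction is unavoidable once their stability assumption is dropped: Example 2 shows that otherwise even Bayesian regret can be superlinear.

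*Remark 2.* These guarantees are statistical. Each plan is a finite-horizon dynamic program, and we do not claim that it can be solved efficiently for large networks.

## IV. Regret Analysis

In this section, constants depend only on $\gamma$ and $L$. Fix $T$ and put

$$t_0=H_T,\qquad B=\gamma(40\ell_T^2)^\nu,\qquad \bar s=(1+\ell_T)t_0 .$$

For $t\in[t_0,T]$ we have $t\ge T^{1/8}$ and $H_t\ge T^{1/64}$. There is therefore a threshold $T_0=(Cd)^C\ge d^2$ such that, for $T\ge T_0$ and all such $t$,

$$\gamma\le\ell_t\le40\log T,\qquad \rho+B\le H_t,\qquad \rho+\frac{B^2}{4D_t}+\frac1t\le t, \tag{6}$$

$$\frac{H_t^{1/\gamma}}{40\ell_t^2}\ge d\,T^{1/(128\gamma)}. \tag{7}$$

For $T<T_0$, the bound $J_T\le LT_0^2\le C^d$ proves Theorem 1. We now assume $T\ge T_0$.

The next proposition is the only place in the proof of Theorem 1 where Assumption 2 and the benchmark policy are used.

**Proposition 5 (Optimism).** *If $t\in[t_0,T]$ is a planning time and $\theta^\star\in\widehat\Theta_t$, then the search succeeds. A recovery block has $m\le\gamma$, and a control episode has*

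$$r_t\le\rho+\frac{B^2}{4D_t}+\frac1t .$$

Let $\mathcal G$ be the event that, at every planning time $t\in[t_0,T]$, we have $\theta^\star\in\widehat\Theta_t$ and the plan has no unexplained failure. By Proposition 5 and (7), both kinds of plan have level at least $40\ell_t^2$ whenever $\theta^\star\in\widehat\Theta_t$. Propositions 3 and 4 then give

$$\mathbb P(\mathcal G^c)\le\sum_{t\ge t_0}3t^{-19}\le t_0^{-16}\le T^{-2}. \tag{8}$$

Let $t_1$ be the first planning time that is at least $t_0$. On $\mathcal G$, the interval $[t_1,T]$ splits into recovery times $\mathcal T_{\rm rec}$ and control times $\mathcal T_{\rm con}$. Thus

$$R_T(\rho)\le\underbrace{\sum_{t<t_1}c_t}_{\text{Term I}}+\underbrace{\sum_{t\in\mathcal T_{\rm con}}(c_t-\rho)}_{\text{Term II}}+\underbrace{\sum_{t\in\mathcal T_{\rm rec}}c_t}_{\text{Term III}}. \tag{9}$$

### A. Regret of Term I

Early plans may be arbitrarily poor, but their lengths are bounded deterministically.

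**Proposition 6.** *We have $t_1\le\bar s$, and $\text{Term I}\le CT^{1/4}\log^2T$.*

### B. Regret of Term II

An episode can exceed its planned cost only by the allowance and one stage cost. Episodes are few, because each completed episode doubles the time, reveals a new outcome or appreciably increases the data.

**Proposition 7.** *On $\mathcal G$, at most $Cd\log T$ control episodes start in $[t_1,T]$, and $\text{Term II}\le C\sqrt{dT}(\log T)^{4\nu}$.*

### C. Regret of Term III

A failed recovery block can multiply the size of the state by $\gamma+1$. A logarithmic bound on the number of failures would therefore be too weak. The high level demanded of recovery plans resolves this: a failure must reveal a new outcome or multiply a sample count by a fixed power of $T$.

**Proposition 8.** *On $\mathcal G$, at most $f=d+128\gamma K$ recovery blocks contained in $[t_1,T]$ fail, and $\text{Term III}\le C^dT^{1/4}\log^3T$.*

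### D. Proofs of the Main Results

*Proof of Theorem 1.* Insert Propositions 6–8 into (9), and use

$$C^dT^{1/4}\log^3T\le C^{2d}+\sqrt T\log^6T.$$

The probability bound is (8). The event $\mathcal G^c$ contributes at most $LT^2\cdot T^{-2}=L$ to the expectation. ∎

*Proof of Theorem 2.* For each benchmark, the Borel–Cantelli lemma shows that the bound of Theorem 1 almost surely holds for all large $T$. By Proposition 1, we may apply Theorem 1 to a sequence of benchmarks converging to $\rho^\star$. This bounds the upper limits of $J_T/T$ and $\mathbb EJ_T/T$ by $\rho^\star$. The lower limit of $\mathbb EJ_T/T$ is at least $\rho^\star$ by definition. For networks, Proposition 2 allows $\rho=\rho^\star$ and $\nu=2$. ∎

## V. Examples

The following systems establish Theorems 3 and 4. In each of them, $c=\sigma$.

*Example 1.* There are two states, $o$ and $o'$, of sizes 1 and 2. Action $k\in[K]$ tosses coin $k$. Heads leads to $o$ and tails leads to $o'$. All head probabilities lie in $[1/2,3/4]$.

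*Example 2.* A state consists of a height, which is its size, and a direction. The state $o$ is the unique state of height 1 and points up. The system moves one level per step in its current direction.

An upward state whose height is a power of two, including $o$, is a checkpoint. There the controller selects one of $K$ coins. Tails continues the ascent. Heads starts a descent, or keeps the system at $o$ if it is already there. One unknown coin always shows heads, and the others always show tails.

To justify Remark 1, give each checkpoint its own three coins, with the good coin chosen independently and uniformly. Any learner then reaches height $T=2^j$ at time $T$ with probability $(2/3)^j$. Since $\rho^\star=1$, its expected regret is at least $(2/3)^jT(T-1)/2$, which is superlinear.

*Example 3.* Let $q=\sqrt{1+\varepsilon}$ and $\eta=(1-1/q)/4$. Put $h_0=1$, let $h_1$ be a large integer, and let $h_{j+1}=\lfloor h_j^q\rfloor$ for $j\ge1$.

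Stage $j$ climbs from height $h_{j-1}$ to $h_j$ in $M_j=h_j-h_{j-1}$ steps, tossing the same unknown coin at each step. Its first action is a guess $g_j\in\{0,\dots,M_j\}$. The state records the height, the guess and the number of heads in the stage.

The stage is passed if its number of heads is within $M_j^{1/2+\eta}$ of the guess. The system then descends to $o$, one level per step. Otherwise stage $j+1$ begins. Stage 1 begins at $o$, and size equals height.

## VI. Conclusion

For stochastic systems with finitely many unknown distributions, the ability to empty the true system in linear time suffices to learn the optimal average cost. It also gives square-root regret against every benchmark, including the optimal cost of any subcritical multiclass network. The worst-case price of not knowing a stabilizing policy is additive and exponential in the number of parameters. Efficient planning and partially observed outcomes remain open.

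## Appendix A. Proofs of the Results in Section II

Constants in this appendix may depend on the system.

### A. Proof of Proposition 1

*An emptying policy.* Let $\Gamma=\gamma+1$ and $s_j=\Gamma^j\sigma(x)$. Starting from $x$, apply Assumption 2 with $s=s_0,s_1,\dots$ until $o$ is reached. Attempt $j$ starts at size at most $s_j$, and it ends within $s_{j+1}$ steps of the beginning of the first attempt. Therefore

$$\mathbb P(\tau>y)\le\exp\big(-(y/\Gamma^2)^{1/\gamma}\big)\quad\text{for }y\ge\Gamma\sigma(x).$$

The cost incurred is at most $L\tau(\sigma(x)+\tau)$, so

$$\mathbb E[\text{cost of emptying from }x]\le C_1\sigma(x)^2. \tag{10}$$

*Cycles give benchmarks.* Consider a cycle that starts at $o$, follows any policy until a bounded stopping time of at least one step, and then empties the system. Repeat it independently. Let $\Lambda_j$ and $G_j\le L\Lambda_j^2$ be the length and cost of cycle $j$. We claim that $\rho=\mathbb EG_1/\mathbb E\Lambda_1$ is a benchmark.

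Given $b\ge\log n$, put $y=Cb^\gamma$, where $C$ depends on the cycle. For large $C$, the first $n$ cycles all have length at most $y$ with probability at least $1-e^{-b}/2$. Moreover, the variables $(G_j-\rho\Lambda_j)\mathbf 1\{\Lambda_j\le y\}$ have magnitude at most $Cy^2$ and mean at most $\rho\,\mathbb E[\Lambda_1;\Lambda_1>y]\le1/n$.

Apply Hoeffding's inequality and a union bound over at most $n^2$ runs. With probability at least $1-e^{-b}/2$, every run of $i$ consecutive variables among the first $n$ has sum at most $1+Cy^2\sqrt{bi}$. An interval $I$ contains at most $|I|$ complete cycles and two partial cycles, each partial cycle costing at most $Ly^2$. This proves (2), with enlarged constants.

Taking $b=2\log n$ in (2) gives $\mathbb EJ_n\le\rho n+o(n)$. Hence every benchmark is at least $\rho^\star$, and $\rho^\star<\infty$.

*Benchmarks approach $\rho^\star$.* Fix $\epsilon\in(0,1/2)$, and put $\bar\rho=\rho^\star+1$ and $j_0=\lceil4\bar\rho/\epsilon\rceil$. For arbitrarily large $M$, some policy has $\mathbb EJ_M\le(\rho^\star+\epsilon)M$.

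For $j\in[j_0]$, let $y_j=2^j\lceil\sqrt M\rceil$, and let $E_j$ be the event that the size reaches $y_j$ by time $M$. On $E_j$, the path visits every size in $(y_j/2,y_j]$, at cost at least $y_j^2/4$. These ranges are disjoint, so

$$\sum_jy_j^2\,\mathbb P(E_j)\le4\bar\rho M.$$

Choose $j$ with $y_j^2\,\mathbb P(E_j)\le\epsilon M$. Then also $\mathbb P(E_j)\le\epsilon$.

Stop at the first time $\zeta$ at which one of the following holds:

- the size equals $y_j$;
- the time is at least $(1-\epsilon)M$ and the size is at most $M^{1/4}$;
- the time equals $M$.

If only the third condition holds, the cost is at least $\epsilon M^{5/4}$. By Markov's inequality, this has probability at most $\bar\rho/(\epsilon M^{1/4})$. In all cases $\sigma(x_\zeta)\le y_{j_0}=\mathcal O(\sqrt M)$. Thus, for large $M$,

$$\mathbb E\sigma(x_\zeta)^2\le2\epsilon M,\qquad \mathbb E\zeta\ge(1-\epsilon)^2M.$$

Emptying the system from $x_\zeta$ completes a cycle. By (10), its rate is at most

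$$\frac{(\rho^\star+\epsilon+2C_1\epsilon)M}{(1-\epsilon)^2M-1}.$$

Let $M\to\infty$ along the chosen horizons, and then let $\epsilon\to0$. ∎

### B. Proof of Proposition 2

We use a standard drift argument [19]. Suppose $W\ge0$ has bounded increments, and drift at most $-\epsilon$ outside a finite set $\mathcal B$. Taylor expansion gives $\mathbb Ee^{\kappa W(x^+)}\le e^{-\kappa\epsilon/2}e^{\kappa W(x)}$ outside $\mathcal B$ for small $\kappa>0$, where $x^+$ is the next state. If $\zeta$ is the number of steps needed to reach $\mathcal B$, it follows that

$$\mathbb E_xe^{\kappa\epsilon\zeta/2}\le e^{\kappa W(x)},\qquad \sup_t\mathbb E_oe^{\kappa W(x_t)}<\infty. \tag{11}$$

*Step 1: Assumption 2.* Use the MaxWeight action [2], which minimizes $x^\top v(u)$ over $\mathcal U$. Removing an empty class does not increase this quantity, so the action can be chosen admissible. Subcriticality gives $x^\top v(u)\le-\epsilon\|x\|$ for some $\epsilon>0$, and hence

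$$\mathbb E\|x^+\|\le\|x\|-\epsilon+C/\|x\|.$$

Thus (11) applies to $W=\|\cdot\|$, with $\epsilon/2$ in place of $\epsilon$.

Subcriticality also implies that each $\lambda_i<1$ and that each class can be served. An exit is reachable from each class. Otherwise, the coordinates of every $v(u)$ would have nonnegative sum over the classes from which no exit is reachable.

From each state of $\mathcal B$, some bounded action sequence therefore reaches $o$ with positive probability. Attempt this sequence, return to $\mathcal B$ by MaxWeight upon any deviation, and repeat. The attempts have success probabilities bounded below, and their durations have a uniformly bounded exponential moment. For small $\kappa'>0$, summing a geometric series gives $\mathbb E_xe^{\kappa'\tau}\le e^{C\sigma(x)}$. Markov's inequality yields (3) for large $\gamma$.

*Step 2: An optimality equation.* We use the vanishing discount method [20]. Restrict the state space to the states reachable from $o$ with positive probability under some policy. Let $V_\alpha$ be the optimal $\alpha$-discounted cost. Since $V_\alpha\ge\sigma$, it attains its minimum $m_\alpha$ at some state $y_\alpha$.

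Proposition 1 and Abel summation give $\limsup_{\alpha\to1}(1-\alpha)V_\alpha(o)\le\rho^\star$. The Bellman equation gives $\sigma(y_\alpha)\le(1-\alpha)m_\alpha$. For $\alpha$ near one, $y_\alpha$ therefore lies in a fixed finite set.

Any state of this set can be reached from $x$ at expected cost at most $C\sigma(x)^2$: empty the system using (10), try a fixed path from $o$, and repeat if necessary. Hence $0\le V_\alpha-m_\alpha\le C\sigma^2$.

Along a subsequence, $V_\alpha-m_\alpha\to h$ pointwise and $(1-\alpha)m_\alpha\to\rho_0\in[1,\rho^\star]$. Each state has finitely many actions and successors, so the Bellman equation passes to the limit:

$$\rho_0+h(x)=\min_u\{c(x,u)+\mathbb Eh(x^+)\},\qquad 0\le h\le C\sigma^2. \tag{12}$$

Let $\pi$ be a stationary policy attaining the minimum.

*Step 3: Drift under $\pi$.* In Steps 3 and 4, index paths from zero. Let $\mathcal B=\{\sigma\le2\rho_0\}$, with hitting time $\zeta$. Outside $\mathcal B$, (12) gives $\mathbb Eh(x^+)\le h(x)-\sigma(x)/2$. Thus

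$$\mathbb E_x\sum_{t<\zeta}\sigma(x_t)\le2h(x).$$

The size falls by at most one per step, so this sum is at least $\sigma(x)^2/C$ on every path from $x\notin\mathcal B$. Consequently, $W=\sqrt{h+1}$ satisfies $\sigma/C\le W\le C\sigma$. The same pathwise bound, applied at time $n$, gives

$$\mathbb E[\sigma(x_n)^2;\zeta>n]\le C\,\mathbb E\sum_{n\le t<\zeta}\sigma(x_t)\longrightarrow0. \tag{13}$$

By Jensen's inequality, outside $\mathcal B$,

$$\mathbb EW(x^+)\le W(x)-\frac{\sigma(x)}{4W(x)}\le W(x)-\frac1C.$$

In particular, $\mathbb E_x\zeta\le C\sigma(x)$.

*Step 4: Bounded increments.* Let $x,x'$ be one step apart, in either order, so that $\|x-x'\|_1\le3N$. The network started at $x$ can imitate $\pi$ started at $x'$. It never serves its surplus initial jobs, and it represents the missing initial jobs by virtual jobs. When $\pi$ serves a class, it serves a shared job if there is one. Otherwise it omits that class and privately simulates a virtual job's service. All arrivals are shared.

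This coupling keeps $\|x_t-x'_t\|_1\le3N$. Apply (12) as an inequality to the imitating policy and as an equality to $\pi$. Stop at $\zeta\wedge n$, where $\zeta$ refers to the primed path. Then

$$h(x)-h(x')\le C\,\mathbb E\zeta+C\,\mathbb E\sigma(x'_{\zeta\wedge n})^2.$$

Letting $n\to\infty$ and using (13) gives $|h(x)-h(x')|\le C\sigma(x)$. Hence $W$ has bounded increments.

*Step 5: Concentration.* Start $\pi$ at $o$ and let $b\ge\log n$. By (11), with probability at least $1-e^{-b}/2$, all sizes up to time $n$ are at most $Cb$. By (12),

$$c_t-\rho_0=h(x_t)-h(x_{t+1})+\Delta_t,$$

where $\Delta_t$ is a martingale difference with $|\Delta_t|\le C\sigma(x_t)$. Apply Azuma's inequality to $\Delta_t\mathbf 1\{\sigma(x_t)\le Cb\}$ and take a union bound over intervals. With probability at least $1-e^{-b}$,

$$\sum_{t\in I}(c_t-\rho_0)\le Cb^2+Cb^{3/2}\sqrt{|I|}\quad\text{for all intervals }I\subseteq[n].$$

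Since $\rho_0\le\rho^\star$, this proves (2) for $\rho^\star$ with $\nu=2$. ∎

## Appendix B. Proofs of the Propositions in Section III

### A. Proof of Proposition 3

Generate the samples of each source in advance. The method of types [21, Theorem 11.2.1] states that the empirical law $\hat p$ of $n$ independent samples from a law $p$ on $[S]$ satisfies

$$\mathbb P\big(n\,\mathrm{KL}(\hat p\,\|\,p)>y\big)\le(n+1)^Se^{-y}.$$

Also, $\|\sqrt{\hat p}-\sqrt p\|^2\le\mathrm{KL}(\hat p\,\|\,p)$. A union bound over sources and $n<t$ shows that the first condition of (4) fails with probability at most $Kt^{S+1}(dt)^{-20S}\le(dt)^{-37}$.

The second condition fails only if an outcome of probability less than $e^{-\ell_t}$ has appeared. This has probability at most $dt\,e^{-\ell_t}=(dt)^{-19}$. The two bounds sum to at most $t^{-19}$. ∎

### B. Proof of Proposition 4

Write $\ell=\ell_t$ and $a=1/\ell\le1/2$. We first show that

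$$z^{-2a}\le1+2a(1-z)+8(1-z)^2\quad\text{for }z\ge e^{-\ell/2}. \tag{14}$$

For $z\ge1/2$, this follows from Taylor's theorem, since the second derivative of the left side is at most 16. For $z<1/2$, the left side is at most $e$ and the right side is at least 3. Note also that the right side is positive for every real $z$.

Let $p=\theta^\star_k$ and $q\in\widehat\Theta_{t,k}$. Then

$$\|\sqrt p-\sqrt q\|^2\le4\ell w_k.$$

This follows from (4) and the triangle inequality if $n_k\ge S$. Otherwise it holds because the left side is at most 2.

For a previously seen outcome, (4) allows us to apply (14) with $z=\sqrt{q(\xi)/p(\xi)}$. Multiply by $p(\xi)$, sum, and add the corresponding nonnegative terms for unseen outcomes:

$$\begin{aligned}\sum_{\xi\text{ seen}}p(\xi)\Big(\frac{p(\xi)}{q(\xi)}\Big)^a&\le\sum_\xi\Big[p+2a(p-\sqrt{pq})+8(\sqrt p-\sqrt q)^2\Big](\xi)\\&=1+(a+8)\|\sqrt p-\sqrt q\|^2\le e^{36\ell w_k}.\end{aligned} \tag{15}$$

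Condition on the past, and imagine executing the plan for its whole horizon. For a finite outcome sequence $\omega$ of total weight $w(\omega)$, define

$$Z(\omega)=\Big(\frac{\mathbb P(\omega)}{\widetilde{\mathbb P}(\omega)}\Big)^ae^{-36\ell w(\omega)}$$

if $\omega$ contains no new outcome, and $Z(\omega)=0$ otherwise. The active sources are conditionally independent under both measures. By (15), $Z$ is therefore a nonnegative $\mathbb P$-supermartingale starting at one. It reaches $e^\ell$ with probability at most $e^{-\ell}$.

Put $A=b/(40\ell^2)\ge1$. If $\omega$ ends in an unexplained failure and $Z(\omega)<e^\ell$, then

$$\mathbb P(\omega)\le e^{\ell^2(1+36A)}\,\widetilde{\mathbb P}(\omega)\le e^{37\ell^2A}\,\widetilde{\mathbb P}(\omega).$$

Sequences ending at their first failure define disjoint events, whose total $\widetilde{\mathbb P}$-probability is at most $e^{-40\ell^2A}$. The sequences just considered thus have total true probability at most $e^{-3\ell^2A}\le e^{-\ell}$. Adding the two bounds proves the claim. ∎

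## Appendix C. Proofs of the Results in Section IV

### A. Proof of Proposition 5

In a recovery block, $m=\gamma$ lies in the search range by (6). It is feasible by (3) and (5).

In a control episode, apply (2) with $n=t+1$ and $b=40\ell_t^2$ to the benchmark policy started afresh at $o$. With probability at least $1-e^{-b}$, every interval of length $j$ costs at most $\rho j+B\sqrt j$. Taking $j=1$ shows that all sizes are at most $\rho+B\le H_t$.

On the same event, for $r\ge\rho+B^2/(4D_t)$,

$$z_i=\max_{0\le j\le i}\sum_{l=i-j}^{i-1}(c_{t+l}-r)\le\sup_{j\ge0}\big(B\sqrt j-(r-\rho)j\big)\le\frac{B^2}{4(r-\rho)}\le D_t .$$

By (5), every such $r$ is feasible. By (6), the search grid contains one that is at most $\rho+B^2/(4D_t)+1/t$. ∎

### B. Proof of Proposition 6

At time $t$, both $\sigma(x_t)$ and $H_t$ are at most $t$. Any execution started at that time therefore lasts at most $\ell_tt$ steps. Applying this to the last planning time before $t_0$ gives $t_1\le\bar s$. Hence $\text{Term I}\le L\bar s^2\le CT^{1/4}\log^2T$. ∎

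### C. Proof of Proposition 7

Consider the episodes contained in $[t_1,T]$. On $\mathcal G$, a failed episode has a new outcome or weight greater than one. Each episode therefore has at least one of three properties.

- It uses its whole horizon and doubles the time. There are at most $1+\log_2T$ such episodes.
- It contains a new outcome. There are at most $d$ such episodes.
- Its weight exceeds one.

In the third case, let $n'_k$ be the number of samples of source $k$ within the episode. Since $w_k\le2S/(S+n_k)$, the potential $\sum_k\log(S+n_k)$ increases by at least

$$\log\Big(1+\sum_k\frac{n'_k}{S+n_k}\Big)\ge\log\Big(1+\frac1{2S}\Big)\ge\frac1{3S}.$$

Its total increase is at most $K\log(1+T)$, so there are at most $3d\log(1+T)$ such episodes. Including a possibly unfinished one, the number of episodes is $N_{\rm ep}\le Cd\log T$.

Now consider an episode that starts at time $t$ and has $n$ steps, after truncation at $T$ if necessary. It has not failed before its last step, so $z_n\le D_t+LH_t$. Its cost is at most $r_tn+D_t+LH_t$.

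Every time $i$ in the episode satisfies $i\le2t$. Proposition 5 therefore gives

$$\text{Term II}\le\sum_{i=1}^T\Big(\frac{B^2}4\sqrt{\frac{2d}{i}}+\frac2i\Big)+N_{\rm ep}(D_T+LH_T).$$

The claim follows from $B^2\le C(\log T)^{4\nu}$ and $T\ge d^2$. ∎

### D. Proof of Proposition 8

By Proposition 5, a recovery plan has level at least $H_t^{1/\gamma}$. On $\mathcal G$, by (7), a failed block contains a new outcome or has weight greater than $dT^{1/(128\gamma)}$. The first case occurs at most $d$ times.

In the second case, some source $k$ contributes at least a $1/K$ share of the weight. Its number of samples in the block thus exceeds

$$T^{1/(128\gamma)}\max\{S,n_k\}.$$

After $j$ such blocks for the same source, its count exceeds $T^{j/(128\gamma)}$. Counts are at most $T$, so $j\le128\gamma$. This proves the bound $f$ on the number of failures.

A recovery block starts at $t_1$, follows a control episode, or follows a failed recovery block. In the first two cases, its value of $s$ is at most $\bar s$. This is because $\sigma(x_{t_1})\le t_1\le\bar s$, and an episode ends at size at most $H_T+1\le\bar s$. In the third case, the preceding block took at most $\gamma s$ steps, so it ended at size at most $(\gamma+1)s$. By induction, every block has $s\le(\gamma+1)^f\bar s$.

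There are at most $1+N_{\rm ep}+f$ blocks, and each costs at most $L(\gamma+1)^2s^2$. Hence

$$\text{Term III}\le(1+N_{\rm ep}+f)\,L(\gamma+1)^{2f+2}\bar s^2\le C^dT^{1/4}\log^3T.\qquad∎$$

## Appendix D. Proofs of the Lower Bounds

### A. Proof of Theorem 3

In Example 1, $\mathbb P(\tau>2s)\le4^{-s}$, so Assumption 2 holds. If $p^\star$ is the largest head probability, then $\rho^\star=2-p^\star$. Hoeffding's inequality shows that this is a benchmark with absolute constants.

The expected regret is at least the bandit pseudo-regret over $T-1$ rounds, minus one. The construction in [22, Theorem 5.1] shows that, for $n\ge K$ rounds, every algorithm has pseudo-regret at least $\sqrt{Kn}/20$ on some Bernoulli instance with means in $[1/2,3/4]$. This proves part 1.

In Example 2, selecting the good coin empties the system from height $h$ within $3h$ steps and then keeps it at $o$. Thus Assumption 2 holds with $\gamma=3$, and $\rho^\star=1$ is a benchmark.

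Choose the good coin uniformly. With probability at least $1/2$, the learner's first $\lfloor K/2\rfloor$ selections all miss it. The system then climbs to height $h=2^{\lfloor K/2\rfloor}$. Every cost is at least one, so the regret is always nonnegative, and on this event it is at least $h(h-1)/2\ge2^K/8$. Averaging over the good coin proves part 2. ∎

### B. Proof of Theorem 4

Use Example 3, with $h_1$ large enough that $h_{j+1}\ge2h_j$ for all $j$. Then $M_j\ge h_j/2$. Let $\theta$ be the head probability.

*Part 1.* The informed policy guesses an integer nearest to $M_j\theta$. By Hoeffding's inequality, it fails a freshly started stage $j$ with probability at most $2\exp(-M_j^{2\eta}/2)$.

Given $s\ge\sigma(x)$, let $j\ge1$ be the least index with $h_j>s$. From $x$, the policy reaches $o$ within $2h_{j+1}$ steps unless it starts and fails stage $j+1$. Since $h_j\le h_1s^q$, we have

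$$2h_{j+1}\le2h_1^qs^{1+\varepsilon}.$$

Since $M_{j+1}\ge h_j\ge\max\{s,h_1\}$, the failure probability is at most $\exp(-s^\eta)$ when $h_1$ is large.

The expected cost of a cycle from $o$ is at most

$$2h_1^2+\sum_{j\ge1}4h_{j+1}^2\exp(-M_j^{2\eta}/2),$$

which is finite and independent of $\theta$. A sufficiently large common $\gamma$ therefore gives part 1.

*Part 2.* Draw $\theta$ uniformly from $[0,1]$ and condition on the learner's private randomness. If all earlier stages have failed, $g_j$ is a function of the first $n=h_{j-1}-1$ tosses. For each toss sequence, the condition

$$|g_j-M_j\theta|\le2M_j^{1/2+\eta} \tag{16}$$

confines $\theta$ to an interval of length at most $4M_j^{\eta-1/2}$. Stirling's formula gives

$$\sum_{\omega\in\{0,1\}^n}\max_\theta\mathbb P_\theta(\omega)\le2+C\sum_{0<i<n}\sqrt{\frac{n}{i(n-i)}}\le C\sqrt{n+1}.$$

The probability that all earlier stages fail and (16) holds is therefore at most

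$$CM_j^{\eta-1/2}\sqrt{h_{j-1}}\le Ch_j^{\eta-1/2+1/(2q)}=Ch_j^{-\eta}.$$

If (16) does not hold, passing requires the number of heads to deviate from its mean by more than $M_j^{1/2+\eta}$. This has probability at most $2\exp(-2M_j^{2\eta})$.

Since $h_j\ge2^{j-1}h_1$, these bounds sum over $j$ to less than $1/2$ when $h_1$ is large. Hence, for some $\theta$, the learner fails every stage with probability at least $1/2$. On that event the height increases at every step, so $\sigma(x_t)=t$ for all $t$. ∎
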